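# Tight Integrality Gaps for Lovász-Schrijver SDP Relaxations of Bounded-Arity Covering and Deletion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semidefinite Lovász-Schrijver hierarchy $LS_+$ on *deletion problems*. These are systems of hard constraints of bounded arity over a finite alphabet, in which a variable may be left blank and blanking a variable never violates a constraint. All monotone Boolean covering and packing problems of bounded arity have this form.

For a linear number of rounds of $LS_+$, Alekhnovich, Arora and Tourlakis prove an integrality gap of $k-1-\varepsilon$ for Vertex Cover in $k$-uniform hypergraphs, and Schoenebeck, Trevisan and Tulsiani prove a gap of $7/6-\varepsilon$ in graphs.

We prove that, for every deletion problem, every integrality gap of the basic linear program persists, up to $\varepsilon$, after $\Omega(n)$ rounds of $LS_+$. The implied constant depends on $\varepsilon$ and on the gap instance. In particular, the gap remains $k-\varepsilon$ for $k$-uniform hypergraphs for every $k\ge 2$, and $k/2-\varepsilon$ for $k$-partite $k$-uniform hypergraphs. Both bounds are tight.

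## 1 Introduction

The operators of Lovász and Schrijver [LS91] strengthen a relaxation of a 0/1 program in rounds. There is a linear version, LS, and a semidefinite version, $LS_+$. After $n$ rounds both reach the convex hull of the integral solutions. An integrality gap that survives $\Omega(n)$ rounds therefore shows that the method needs essentially its full, exponential, running time.

Schoenebeck, Trevisan and Tulsiani [STT07], building on Arora, Bollobás, Lovász and Tourlakis [ABLT06], prove that the Vertex Cover gap of $2-\varepsilon$ survives $\Omega_\varepsilon(n)$ rounds of LS. Their instances are sparse random graphs, on which one round of $LS_+$ nearly closes the gap, and they leave the semidefinite case open.

Georgiou, Magen, Pitassi and Tourlakis [GMPT10] obtain a gap of $2-o(1)$ after $\Omega(\sqrt{\log n/\log\log n})$ rounds of $LS_+$. For linearly many rounds, the bounds in the literature are $7/6-\varepsilon$ in graphs [STT06] and $k-1-\varepsilon$ in $k$-uniform hypergraphs [AAT05]. Tourlakis [Tou05] obtains the optimal $k-\varepsilon$ for $\Omega(\log\log n)$ rounds of LS.

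Kumar, Manokaran, Tulsiani and Vishnoi [KMTV11] show that these problems are instances of a general phenomenon. Under the Unique Games Conjecture, the basic linear program is optimal among polynomial-time algorithms for every monotone covering or packing problem of bounded arity. This leaves open what happens in subexponential time, a regime in which Unique Games itself has good algorithms [ABS15]. We answer the question for $LS_+$.

### Our Result

We prove that, for every deletion problem, the worst-case integrality gap after $o(n)$ rounds of $LS_+$ equals that of the basic linear program.

The proof is a general transformation. It takes any instance $I$ and any fractional solution $x$, and produces arbitrarily large instances of bounded degree that use the same constraint types. Their integral solutions are essentially no better than those of $I$, while a copy of $(1-\varepsilon)x$ survives linearly many rounds.

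This gives the tight gaps $k-\varepsilon$ and $k/2-\varepsilon$ stated in the abstract. The case $k=2$ answers the question of [STT07]. It also gives an arbitrarily large constant gap for Odd Cycle Transversal, the vertex-deletion form of Max Cut.

Several ingredients come from earlier work.

- The induction over canonical solutions, and the use of sparsity to control their growth, follow [STT07].
- The use of long paths of degree-two vertices is from [ABLT06].
- The local gadget is a noiseless version of the one in [KMTV11]. We use it as a symmetry gap in the sense of Vondrák [Von13].
- Applying a polynomial to a Gram matrix, so that an extremum falls exactly on the edges, is an idea from [Cha02, GMPT10].
- Our Ramsey argument is in the spirit of Kalton's interlacing graphs [Kal07] and of Drucker's prediction of averages [Dru13].

What is new is the geometry of the instances. They are built from marked paths in a sparse random graph. At large scales they are sparse enough for the method of [STT07], while at small scales they have the concentration of measure of a high-dimensional product space.

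### Scope and Related Results

It matters that the constraints are hard and that variables can be deleted. The analogous statement for Max Cut is false, since semidefinite programming beats the basic linear program [GW95].

Our theorem concerns $LS_+$ only. We do not prove it for the Sherali-Adams or Lasserre hierarchies. The constant in $\Omega(n)$ comes from Ramsey's theorem and is very small.

Recent preprints prove the Unique Games Conjecture and the NP-hardness of approximating Vertex Cover within $2-\varepsilon$ [Ope26a, Ope26b]. Karthik and Minzer [KM26] prove NP-hardness within $k-\varepsilon$ for $k\ge4$, and a nearly exponential time bound under ETH for the factor $k-1-\varepsilon$. Polynomial-time reductions do not by themselves give gaps for linearly many rounds. Exponential size bounds for general semidefinite formulations appear in [KL26, Exp26]; the Vertex Cover bound in [Exp26] is for a factor smaller than 2. We use none of these results.

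## 2 The Lovász-Schrijver Hierarchy for Deletion Problems

Let $\Sigma$ be a finite set of *letters*, and let $\bot\notin\Sigma$ be the *blank*. A relation $P\subseteq(\Sigma\cup\{\bot\})^p$ is *monotone* if it is nonempty and closed under replacing an entry by $\bot$.

An *instance* $I$ consists of a set $V$ of variables and a list of constraints. Each constraint is a tuple of distinct variables together with a monotone relation. A *solution* assigns a letter or a blank to every variable and satisfies all constraints. The *degree* of $I$ is the largest number of constraints containing one variable.

The basic relaxation $LP(I)$ is the set of $z\in\mathbb R^{V\times\Sigma}$ with the following properties.

- $z\ge 0$ and $\sum_a z_{v,a}\le 1$ for every $v$.
- For every constraint $((v_1,\dots,v_p),P)$, there is a distribution on $P$ whose $i$-th entry equals $a$ with probability $z_{v_i,a}$, for all $i$ and all $a\in\Sigma$.

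Given nonnegative rational weights, one may minimize the *cost* $\sum_v w_v(1-\sum_a z_{v,a})$ or maximize the *profit* $\sum_{v,a}w_{v,a}z_{v,a}$. The integrality gap is the ratio between the integral and fractional optima, taken so that it is at least 1.

For hypergraph Vertex Cover there is one letter, a blank means "in the cover", and $P$ consists of the tuples containing a blank. Here $LP(I)$ is the standard relaxation, written in complemented variables. For Odd Cycle Transversal there are two letters, and $P$ forbids two equal letters on an edge.

For a convex set $K\subseteq[0,1]^M$, let $\hat K$ be the cone generated by $\{(1,z):z\in K\}$. A point $z$ is in $N_+(K)$ if there is a positive semidefinite matrix $Y$, indexed by $\{0\}\cup M$, such that

- the row $Y_0$ and the diagonal of $Y$ both equal $(1,z)$;
- $Y_i\in\hat K$ and $Y_0-Y_i\in\hat K$ for every $i\in M$.

We call $Y$ a *protection matrix* for $z$. Put $LS_+^0(I)=LP(I)$ and $LS_+^{r+1}(I)=N_+(LS_+^r(I))$.

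**Fact 1** *The set $LS_+^r(I)$ is convex. If it contains $z$ and $0\le z'\le z$, then it contains $z'$.*

PROOF: Convexity is immediate. Given convexity, it suffices to show that one coordinate can be set to zero. For $r=0$ this follows from monotonicity of the relations. For $r>0$, set the corresponding row and column of the protection matrix to zero and use induction. □

## 3 Our Results

An instance $J$ *lies over* $I$ if there is a map from the variables of $J$ to those of $I$ that takes each constraint to a constraint with the same relation. Thus an instance over a $k$-partite hypergraph is again $k$-partite. We say that $u$ is *above* $v$ if $u$ is mapped to $v$.

**Theorem 2** *Let $I$ be an instance, let $x\in LP(I)$ be rational, and let $0<\varepsilon<1$. There are $c>0$ and arbitrarily large instances $J$ over $I$, of bounded degree, with the following properties. Here $n$ is the number of variables of $J$, and $\omega$ is a weight function that sums to 1 over the variables above each $v$.*

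1. *The point with $z_{u,a}=(1-\varepsilon)x_{v,a}$, for $u$ above $v$, belongs to $LS_+^{\lfloor cn\rfloor}(J)$.*
2. *For every solution $A$ of $J$ there is a random solution $A'$ of $I$ such that, for all $v$ and all $a\in\Sigma$,*
$$\Pr[A'(v)=a]\ \ge\ \omega\{u\text{ above }v: A(u)=a\}-\varepsilon .$$
3. *The numbers $n\,\omega(u)$ belong to a finite set of rationals that does not depend on $n$.*

**Theorem 3** *Suppose that $LP(I)$ has integrality gap greater than $\rho$, for a cost or a profit objective. Then there are $c>0$ and arbitrarily large bounded-degree instances over $I$ whose gap after $\lfloor cn\rfloor$ rounds of $LS_+$ is greater than $\rho$. For a cost objective, they can be taken to have unit weights.*

PROOF: Apply Theorem 2 to an optimal rational $x$. Give a variable $u$ above $v$ the weights of $v$, multiplied by $\omega(u)$.

Consider a cost objective of total weight $W$. By part 1, the relaxation has cost at most $\mathrm{lp}(I)+\varepsilon W$. By part 2, every solution has cost at least $\mathrm{opt}(I)-\varepsilon|\Sigma|W$. Profits are handled in the same way. Now take $\varepsilon$ small.

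To obtain unit weights, replace each $u$ by $1+Mnw_u$ clones, and impose each constraint on every choice of clones. Here $M$ is a large constant that makes these numbers integers, which is possible by part 3.

The cloned fractional point survives the same number of rounds, as one sees by duplicating rows and columns of protection matrices. A solution of the cloned instance gives a solution of $J$: assign to $u$ any letter used by one of its clones, and a blank if there is none. Costs normalized by total weight change by $O(1/M)$, and the size and degree grow by constant factors. □

**Theorem 4** *For all $k\ge2$ and $\zeta>0$ there is $c>0$ such that each of the following holds on arbitrarily large unweighted instances of bounded degree, after $\lfloor cn\rfloor$ rounds of $LS_+$.*

1. *Vertex Cover in $k$-uniform hypergraphs has gap at least $k-\zeta$.*
2. *Vertex Cover in $k$-partite $k$-uniform hypergraphs has gap at least $k/2-\zeta$.*
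3. *The relaxation of Odd Cycle Transversal has cost at most $\zeta n$, although every induced bipartite subgraph has at most $\zeta n$ vertices.*

PROOF: The complete $k$-uniform hypergraph on $t$ vertices has fractional optimum $t/k$ and integral optimum $t-k+1$. This gives part 1.

Aharoni, Holzman and Krivelevich [AHK96] show that the supremum of the gap over $k$-partite $k$-uniform hypergraphs is $k/2$, matching an upper bound of Lovász. This gives part 2.

On the complete graph $K_t$, Odd Cycle Transversal has fractional cost 0 and integral cost $t-2$. Part 3 follows from the additive estimates in the proof of Theorem 3. □

Our instances are built on the following graphs, whose existence is proved in the appendix. We identify a permutation with its matrix, and write $\Pi$ for the matrix that averages all coordinates.

**Lemma 5** *For all $q$ and $\lambda>0$ there is $D$ with the following property. For all $0<\eta<1$ and $g$ there is $\xi>0$ such that, for all large $n_0$, there are permutations $\sigma_{\pi,i}$ of $[n_0]$, indexed by $\pi\in\mathrm{Sym}(q)$ and $i\in[D]$, satisfying the conditions below. Let $H$ have an edge $w\to\sigma_{\pi,i}(w)$, labeled $\pi$, for all $w,\pi,i$.*

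1. *$\|\frac1D\sum_i\sigma_{\pi,i}-\Pi\|\le\lambda$ for every $\pi$.*
2. *As an undirected multigraph, $H$ has girth greater than $g$.*
3. *Every set of $t\le\xi n_0$ vertices spans at most $(1+\eta)t$ edges.*

Distances and connectivity in $H$ ignore the directions of the edges.

## 4 Overview of the Proof

Suppose that $x$ has denominator $q$. Above each variable $v$ of $I$, place all strings of length $q$ whose letter frequencies are given by $x_v$. Impose a constraint on every tuple of strings that satisfies it coordinatewise. Reading one fixed coordinate of every string gives an integral solution as good as $x$. On the other hand, a solution that is invariant under permuting the coordinates is just a solution of $I$.

We place many copies of this gadget along $H$, and let the edge labels permute the coordinates. On a subtree of $H$ one can follow a coordinate consistently. On the whole graph one cannot.

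This alone is not enough. An integral solution could split $H$ into small trees and follow a separate coordinate in each. We have to make the boundaries of any such partition expensive, while keeping a vector solution that changes slowly and has bounded range.

To this end, the copies of the gadget are indexed by *flags*, which are paths of $H$ with $m$ marked vertices. Constraints join flags that share all but a small fraction of their marks. The vector solution is built from the number of shared marks, so it changes slowly and has bounded range.

For a fixed path, the choice of marks is a product space. By concentration of measure, any event of constant probability occurs close to almost every flag. This is useful only if the probability of the event does not depend much on the path. We use Ramsey's theorem to distribute the marks over many scales, so that averages over the marks can be moved to a disjoint part of the path. Expansion of $H$ then shows that these averages are nearly constant. Hence every integral solution behaves like a symmetric one. Sections 5 and 6 carry this out.

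For the fractional solution, conditioning on one variable affects only a bounded region. We enclose the region by a random barrier of blanks, and make the inside integral. The factor $1-\varepsilon$ pays for the barrier. We arrange that a variable pays at most once before it is next disturbed, at which point it becomes integral. Sparsity of $H$ shows that the integral region grows by only a constant per round, on average. Sections 7 and 8 carry this out.

## 5 Two Lemmas on Product Sets

A *block sequence* is a tuple $\mathcal B=(B_1,\dots,B_{2m})$ of equal-sized subsets of $[R]$, each lying entirely to the left of the next. Put
$$\mathcal B^-=B_1\times\dots\times B_m,\qquad \mathcal B^+=B_{m+1}\times\dots\times B_{2m}.$$
We regard the elements of these products as $m$-subsets of $[R]$.

**Lemma 6** *For all $m,b_0$ and $\lambda>0$, there are $R$, a block size $b\ge b_0$, and a rational distribution $\mu$ on block sequences with the following property. For every map $F$ from the $m$-subsets of $[R]$ to the unit ball of a real Hilbert space,*
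$$\mathbb E_{\mathcal B\sim\mu}\Big\|\mathbb E_{T\in\mathcal B^-}F(T)-\mathbb E_{T\in\mathcal B^+}F(T)\Big\|^2\le\lambda^2 .$$

PROOF: The squared norm is linear in the Gram matrix of $F$, and these Gram matrices form a compact convex set. By the minimax theorem, it suffices to find for each $F$ one sequence $\mathcal B$ with squared norm at most $\lambda^2/2$. The remaining slack lets us make $\mu$ rational.

Choose $b\ge b_0$ and $\theta>0$ with $m^2(4/b+2\theta)\le\lambda^2/2$. Divide $[-1,1]$ into intervals of length at most $\theta$. Color each set $U=\{u_1<\dots<u_{m+1}\}$ by the intervals containing the $m$ numbers
$$\langle F(U\setminus\{u_i\}),\,F(U\setminus\{u_{i+1}\})\rangle,\qquad 1\le i\le m .$$
If $R$ is large, independently of $F$, Ramsey's theorem gives a monochromatic set of size $2mb$. Cut it into consecutive blocks $B_1,\dots,B_{2m}$.

We pass from $\mathcal B^-$ to $\mathcal B^+$ by replacing $B_i$ with $B_{m+i}$, for $i=m,m-1,\dots,1$. In one such step, fix the other $m-1$ coordinates. Let $F_t$ be the value of $F$ when the $i$-th coordinate is $t\in B_i\cup B_{m+i}$. All inner products $\langle F_t,F_{t'}\rangle$ with $t\ne t'$ lie in a single interval of length at most $\theta$. Expanding the square gives
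$$\|\mathbb E_{t\in B_i}F_t-\mathbb E_{t\in B_{m+i}}F_t\|^2\le 4/b+2\theta .$$
Average over the other coordinates, and apply the triangle inequality to the $m$ steps. □

The next lemma is an elementary large-alphabet relative of the forbidden intersection theorem of Frankl and Rödl [FR87].

**Lemma 7** *For all integers $k,L\ge2$ and all $\delta>0$, there are a multiple $m$ of $L$ and an integer $b_0$ with the following property. If $b\ge b_0$, $p\le k$, and $A_1,\dots,A_p\subseteq[b]^m$ each have density at least $\delta$, then there are points $T_i\in A_i$ any two of which differ in exactly $m/L$ coordinates.*

PROOF: For $E\subseteq[m]$, an *$E$-box* is obtained by fixing all coordinates outside $E$. Put $\delta'=\delta 2^{-m-1}$. Call a point of $A_i$ *solid* if, for every $E$, the set $A_i$ has density at least $\delta'$ in the $E$-box through that point. Each $E$ disqualifies a set of density at most $\delta'$. So the solid points of $A_i$ have density at least $\delta/2$.

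Let $d_i$ be the Hamming distance from a uniform point to the solid points of $A_i$. By the Efron-Stein inequality for functions with bounded differences, $\mathrm{Var}(d_i)\le m/4$. Since $\Pr[d_i=0]\ge\delta/2$, we get $\mathbb E d_i\le\sqrt{m/(2\delta)}$. By Chebyshev's inequality and a union bound, some point satisfies
$$d_i\le\sqrt{m/(2\delta)}+\sqrt{km}\qquad\text{for all }i.$$
Choose $m$ so that the right side is at most $m/(kL)$.

There is then a set $E$ of exactly $m/L$ coordinates, and an $E$-box containing a solid point of every $A_i$. Each $A_i$ has density at least $\delta'$ in this box.

Choose $T_1,\dots,T_p$ in the box one at a time. Each new point must differ from all earlier ones in every coordinate of $E$. This excludes at most a fraction $km/b$ of the box, so it is possible when $b_0>km/\delta'$. □

## 6 The Instance and Its Integral Solutions

Fix $I$, $x$ and $\varepsilon$, and let $k\ge2$ bound the arities. Choose rational distributions witnessing $x\in LP(I)$. Let $q$ be a common denominator for them and for $x$.

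Let $\mathcal F_v$ be the set of strings $y:[q]\to\Sigma\cup\{\bot\}$ in which each letter $a$ occurs exactly $qx_{v,a}$ times. The group $\mathrm{Sym}(q)$ acts transitively on $\mathcal F_v$. For each constraint $((v_1,\dots,v_p),P)$ there are strings $y_i\in\mathcal F_{v_i}$ such that
$$(y_1(j),\dots,y_p(j))\in P\qquad\text{for every }j. \tag{1}$$
Indeed, list the tuples of the witnessing distribution with their multiplicities.

We choose the parameters in the following order.

- Put $\Lambda=|\Sigma|\sum_v|\mathcal F_v|$, $L=\lceil 64q\Lambda/\varepsilon\rceil$, $\delta=\varepsilon/3$ and $\lambda=\delta^3/(2\Lambda)$.
- Take $m,b_0$ from Lemma 7, then $R,\mu$ from Lemma 6, and $D$ from Lemma 5.
- Put $h=\lceil16R/\varepsilon\rceil$ and $C=(2\,q!\,D)^{3h+1}$. A ball of radius $3h$ in $H$ has at most $C$ vertices.
- Take $H$ from Lemma 5 with $\eta=1/(3C)$ and $g=2h$.

Since $R\le h$, every directed walk with at most $R$ vertices is a path. The union of two such paths that intersect is a tree.

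A *sheet* of a subtree $Q$ of $H$ is a map $j:V(Q)\to[q]$ such that $j(w')=\pi(j(w))$ for every edge $w\to w'$ of $Q$ labeled $\pi$. A subtree has exactly $q$ sheets. Restriction to a smaller subtree is a bijection on sheets, and we use it to identify them.

A *flag* is a directed path with at most $R$ vertices, $m$ of which are marked, including both ends.

**Variables.** A variable of $J$ above $v$ is a triple $u=(\phi,v,y)$. Here $\phi$ is a flag, and $y$ maps the sheets of $\phi$ to $\Sigma\cup\{\bot\}$, using each letter $a$ exactly $qx_{v,a}$ times. We write $\gamma(u)$ for the path of $\phi$.

**Constraints.** Take a constraint $((v_1,\dots,v_p),P)$ of $I$ and a directed path $\gamma$ with $R$ vertices. Take flags $\phi_1,\dots,\phi_p$ on $\gamma$, any two of which share exactly $m-m/L$ marks. Whenever $y_1,\dots,y_p$ satisfy (1) for every sheet $j$ of $\gamma$, impose $P$ on the variables $(\phi_i,v_i,y_i)$.

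**Weights.** Choose $\mathcal B\sim\mu$, a uniform $T\in\mathcal B^-$, and a uniform directed path $\gamma$ with $R$ vertices. Marking the positions $T$ on $\gamma$, and discarding the parts before the first mark and after the last, gives a flag $\phi(\gamma,T)$. Let $\nu$ be its distribution, and put $\omega(\phi,v,y)=\nu(\phi)/|\mathcal F_v|$.

A flag is specified by its first vertex and a bounded amount of further data. Hence $n$ is a constant multiple of $n_0$, the degree of $J$ is bounded, and part 3 of Theorem 2 holds.

**Lemma 8** *Part 2 of Theorem 2 holds.*

PROOF: Fix a solution $A$ of $J$. Let $\tilde\gamma$ be a uniform directed path with $R$ vertices, together with a uniform numbering of its sheets by $[q]$.

Record the current vertex of the path and the values of the numbered sheets at that vertex. This is a stationary Markov chain on $[n_0]\times\mathrm{Sym}(q)$. Its transition matrix is the average, over $\pi$, of the tensor product of $\frac1D\sum_i\sigma_{\pi,i}$ with multiplication by $\pi$. Replacing each first factor by $\Pi$ gives the averaging matrix on the whole state space. So the chain has norm at most $\lambda$ on functions of mean zero.

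For $v$, $y\in\mathcal F_v$ and $a\in\Sigma$, let $F_{v,y,a}(T)$ be the indicator that $A(\phi(\gamma,T),v,y)=a$, where $y$ is read through the numbering of the sheets. This is a function of $\tilde\gamma$, and it depends only on the steps between $\min T$ and $\max T$. Put
$$U^{\pm}_{v,y,a}=\mathbb E_{T\in\mathcal B^{\pm}}F_{v,y,a}(T).$$

Fix $\mathcal B$ and drop the subscripts. The variables $U^-$ and $U^+$ take values in $[0,1]$ and depend on disjoint time intervals. The Markov property gives $|\mathrm{Cov}(U^-,U^+)|\le\lambda$, and hence
$$\mathrm{Var}(U^-)\le\lambda+\|U^--U^+\|_2 .$$
By Lemma 6, the right side has expectation at most $2\lambda$ over $\mathcal B\sim\mu$.

Call $\mathcal B$ *good* if $\sum_{v,y,a}\mathrm{Var}(U^-_{v,y,a})<\delta^2$. It fails to be good with probability at most $2\Lambda\lambda/\delta^2=\delta$.

The numbering of the sheets is uniform, so the mean of $U^-_{v,y,a}$ does not depend on $y$. Denote it by $p_{v,a}(\mathcal B)$. Then $\sum_a p_{v,a}(\mathcal B)\le1$, and
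$$\mathbb E_{\mathcal B}\,p_{v,a}(\mathcal B)=\omega\{u\text{ above }v:A(u)=a\}.$$
Say that $a$ is *heavy* for $v$ if $p_{v,a}(\mathcal B)\ge2\delta$.

We claim that, for good $\mathcal B$, any assignment of heavy letters and blanks is a solution of $I$. Since $\mathcal B$ is good, we can fix one $\tilde\gamma$ for which every $U^-_{v,y,a}$ is within $\delta$ of its mean.

Consider a constraint $((v_1,\dots,v_p),P)$, with assigned values $a_1,\dots,a_p$. Choose $y_1,\dots,y_p$ satisfying (1). If $a_i$ is a letter, let $A_i$ be the set of $T\in\mathcal B^-$ with $F_{v_i,y_i,a_i}(T)=1$. Otherwise let $A_i=\mathcal B^-$. All these sets have density at least $\delta$.

Lemma 7 gives $T_i\in A_i$ such that the variables $(\phi(\gamma,T_i),v_i,y_i)$ form a constraint of $J$. Their values under $A$ form a tuple of $P$ that agrees with $(a_1,\dots,a_p)$ wherever the latter is not blank. Monotonicity proves the claim.

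To define $A'$, choose $\mathcal B\sim\mu$. If it is good, give each $v$ each of its heavy letters $a$ with probability $p_{v,a}(\mathcal B)$, and a blank with the remaining probability. Otherwise leave all variables blank. Bad sequences lose at most $\delta$, and letters that are not heavy lose at most $2\delta$. The total loss is at most $\varepsilon$. □

## 7 Random Barriers in Sparse Graphs

**Lemma 9** *Let $Z$ be a set of at most $\xi n_0$ vertices of $H$, and let $\gamma_0$ be a path with at most $R$ vertices. There is a random set $X_1\subseteq Z\setminus\gamma_0$ such that $Z\setminus X_1$ induces a forest, and each vertex belongs to $X_1$ with probability at most $1/h$.*

PROOF: We first show that any nonempty subgraph on vertices of $Z$, with minimum degree at least 2, contains a path of $2h$ vertices of degree 2.

If some component is a cycle, this follows from the girth. Otherwise, let the subgraph have $t$ vertices. Sparsity gives $\sum(\deg-2)\le2\eta t$. So there are at most $2\eta t$ vertices of degree at least 3, and their degrees sum to at most $6\eta t$. The remaining vertices lie on at most $3\eta t$ paths between them. One of these paths has at least $(1-2\eta)/(3\eta)\ge2h$ vertices of degree 2.

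Now dismantle the graph induced by $Z$. If there is a vertex of degree at most 1, remove it. Otherwise remove a path of $2h$ vertices of degree 2, and put into $X_1$ a uniformly chosen one of its vertices outside $\gamma_0$. There are at least $h$ choices.

Consider any cycle, at the first moment when one of its vertices is removed. That vertex has degree at least 2, so it lies on one of the removed paths. The cycle then contains the whole path, and so it meets $X_1$. □

## 8 The Main Lemma

For $S\subseteq V(H)$, let $S^{(\rho)}$ be the set of vertices within distance $\rho$ of $S$. Let $\mathrm{exc}(S)$ be the number of edges spanned by $S$, minus $|S|$. For a coordinate $i=(u,a)$ with $u$ above $v$, write $x_i=x_{v,a}$. Put
$$r=\lfloor \xi n_0/(3C^3)\rfloor .$$

**Definition 10** *A point $z$ is $t$-canonical if there are a set $S\subseteq V(H)$ and a division of the variables into fixed and free ones such that:*

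1. *$|S|\le3Ct$ and $\mathrm{exc}(S)\ge|S|/C-2t$.*
2. *Each fixed variable has an integral value, a letter or a blank. Every variable whose path meets $S$ is fixed.*
3. *If a constraint contains a variable fixed to a letter, then all its variables are fixed and it is satisfied.*
4. *For a free variable $u$ and $i=(u,a)$, we have $z_i=c_ux_i$. Here $c_u=1-\varepsilon/2$ if $\gamma(u)$ meets $S^{(h)}$, and $c_u=1-\varepsilon$ otherwise.*

The point in part 1 of Theorem 2 is 0-canonical, with $S=\emptyset$ and all variables free. Since $r=\Omega(n)$, the next lemma completes the proof of that theorem.

**Lemma 11** *For $0\le t\le r$, every $t$-canonical point belongs to $LS_+^{r-t}(J)$.*

We use induction on $r-t$.

First, every canonical point is in $LP(J)$. A constraint containing a variable fixed to a letter is satisfied integrally. For any other constraint, choose a uniform sheet $j$ of its path and start from the tuple in (1). Blank the fixed variables, and blank each free variable $u$ independently with probability $1-c_u$. This gives the required distribution, and proves the base case.

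Now let $t<r$, and let $z$ be $t$-canonical with set $S$. We construct a protection matrix. We then show that each of its normalized rows is nonnegative and is dominated by a convex combination of $(t+1)$-canonical points. By Fact 1 and induction, this suffices.

### The protection matrix

Put $\kappa_0=1-1/L$, and define
$$\beta=\frac1{(L-1)\kappa_0^L},\qquad f(\kappa)=\frac{\kappa}{\kappa_0^2}-\beta\kappa^L .$$
The function $f$ is concave, with $f(0)=0$, $f(\kappa_0)=1$ and $f'(\kappa_0)=0$. Since $\kappa_0^L\ge1/4$, we have $\beta\le8/L$. Consequently, on $[0,1]$,
$$0\le f\le1,\qquad |f'|\le8,\qquad\text{and also}\qquad q\beta\Lambda\le\varepsilon/8,\quad 8q/L\le\varepsilon/8. \tag{2}$$

For free variables $u=(\phi,v,y)$ and $u'=(\phi',v',y')$, let $\kappa(u,u')$ be the number of shared marks divided by $m$.

If $\kappa(u,u')>0$, the two paths form a tree, so their sheets are identified. For $i=(u,a)$ and $i'=(u',a')$, define
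$$\mathrm{cov}(i,i')=\Pr_j[y(j)=a,\ y'(j)=a']-x_ix_{i'},$$
where $j$ is a uniform sheet. Call $i$ and $i'$ *twins*, written $i\equiv i'$, if $v=v'$, $y=y'$ and $a=a'$. With $\kappa=\kappa(u,u')$, put
$$\Gamma(i,i')=f(\kappa)\,\mathrm{cov}(i,i')+\beta\Lambda\kappa^Lx_i\,\mathbf 1[i\equiv i'] .$$
If $\kappa(u,u')=0$, put $\Gamma(i,i')=0$.

Define $Y_{0,0}=1$ and $Y_{0,i}=Y_{i,0}=z_i$. For $i=(u,a)$ and $i'=(u',a')$, define
$$Y_{i,i'}=\begin{cases} z_i\,\mathbf 1[a=a'] & \text{if }u=u',\\ z_iz_{i'}+c_uc_{u'}\Gamma(i,i') & \text{if }u\ne u'\text{ and both are free},\\ z_iz_{i'} & \text{otherwise.}\end{cases}$$

**Claim 12** *The matrix $Y$ is positive semidefinite.*

PROOF: Fix a vertex $w$ of $H$. If a flag has $w$ as a mark, identify its sheets with their values at $w$. Each coordinate on such a flag then determines one of the $\Lambda$ triples $(v,y,a)$ with $y\in\mathcal F_v$.

On these triples, $\mathrm{cov}$ is the covariance matrix of the indicators $\mathbf 1[y(j)=a]$, so it is positive semidefinite. So is
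$$G(i,i')=\Lambda x_i\mathbf 1[i\equiv i']-\mathrm{cov}(i,i'),$$
because the Cauchy-Schwarz inequality bounds the variance of a linear combination of the indicators, with coefficients $s_i$, by $\Lambda\sum_i s_i^2x_i$.

Summing over $w$ and dividing by $m$ shows that the entrywise products $\kappa\cdot\mathrm{cov}$ and $\kappa\cdot G$ are positive semidefinite on the free coordinates. The matrix $\kappa$ is also a Gram matrix. By the Schur product theorem,
$$\Gamma=\kappa_0^{-2}\,\kappa\cdot\mathrm{cov}+\beta\,\kappa^{L-1}\cdot\kappa\cdot G\ \succeq\ 0 .$$

The matrix $Y-(1,z)(1,z)^{\mathsf T}$ vanishes outside the free coordinates. On them, it equals $(c_uc_{u'}\Gamma(i,i'))$ plus a block diagonal correction. Consider the block of a variable $u$ above $v$, and write $c=c_u$ and $x_v=(x_{v,a})_a$. The correction is
$$c\,\mathrm{diag}(x_v)-c^2x_vx_v^{\mathsf T}-c^2\Big[f(1)\big(\mathrm{diag}(x_v)-x_vx_v^{\mathsf T}\big)+\beta\Lambda\,\mathrm{diag}(x_v)\Big].$$
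Since $f(1)\le1$, this is at least $c\,(1-c(1+\beta\Lambda))\,\mathrm{diag}(x_v)$ in the semidefinite order. The last matrix is positive semidefinite by (2). □

### The rows

If $z_i\in\{0,1\}$, then $Y_i$ and $Y_0-Y_i$ are $0$ and $(1,z)$ in some order. This causes no difficulty, since $z$ is also $(t+1)$-canonical.

It remains to consider $i_0=(u_0,a_0)$, where $u_0=(\phi_0,v_0,y_0)$ is free and $z_{i_0}>0$. Let $z'$ be either of the two normalized rows, with coordinate 0 omitted. We associate with it a random sheet $j^*$ of $\gamma_0=\gamma(u_0)$.

- For $Y_{i_0}/z_{i_0}$, let $j^*$ be uniform among the sheets with $y_0(j)=a_0$.
- For $(Y_0-Y_{i_0})/(1-z_{i_0})$, let $\Pr[j^*=j]$ be proportional to $1-c_{u_0}\mathbf 1[y_0(j)=a_0]$.

Let $u=(\phi,v,y)$ be free and let $i=(u,a)$. Put $f_u=f(\kappa(u_0,u))$. Put $g_i=\Pr[y(j^*)=a]$ if $\kappa(u_0,u)>0$, and $g_i=x_i$ otherwise. Finally, let
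$$e_i=(1-f_u)x_i+f_ug_i .$$
If $x_i>0$ then $x_i\ge1/q$, and if $x_i=0$ then $g_i=0$. In both cases
$$e_i\ge g_i/q. \tag{3}$$

**Claim 13** *The vector $z'$ is nonnegative and agrees with $z$ on fixed variables. For a coordinate $i$ of a free variable $u$:*

1. *if $u=u_0$, then $z'_i\le g_i$;*
2. *if $u\ne u_0$, then $z'_i\le(1+\varepsilon/8)c_ue_i$;*
3. *if $\kappa(u_0,u)=0$, then $z'_i=c_ux_i$.*

PROOF: The assertion about fixed variables and part 3 follow directly from the definition of $Y$.

Suppose that $u=u_0$. In the first row, $z'_i=\mathbf 1[a=a_0]=g_i$. In the second, $z'_{i_0}=0$, and $z'_i=c_{u_0}g_i$ for $a\ne a_0$.

Suppose that $u\ne u_0$ and $\kappa(u_0,u)>0$. For the two rows, respectively,
$$g_i-x_i=\frac{\mathrm{cov}(i_0,i)}{x_{i_0}},\qquad g_i-x_i=-\frac{c_{u_0}\,\mathrm{cov}(i_0,i)}{1-z_{i_0}} .$$
Hence $z'_i=c_ue_i$ unless $i\equiv i_0$.

For a twin in the first row, there is an additional term between $0$ and $c_u\beta\Lambda$. Here $g_i=1$, so (2) and (3) bound this term by $(\varepsilon/8)c_ue_i$.

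For a twin in the second row, the additional term is negative. The coordinate is still nonnegative, because
$$Y_{i_0,i}\le c_{u_0}c_ux_i(1+\beta\Lambda)\le z_i .\qquad\square$$

### Enlarging the fixed set

Consider the subgraph induced by $(S^{(3h)}\setminus S)\cup\gamma_0$. It is disjoint from $S$, since $u_0$ is free. Let $\Delta$ be the vertex set of its component containing $\gamma_0$, and put $S_1=S\cup\Delta$.

**Claim 14** *The set $S_1$ satisfies condition 1 of Definition 10 for $t+1$. Moreover, $C|\Delta|\le\xi n_0$.*

PROOF: We have $|S_1|\le C|S|+R\le3C^2(t+1)$, so $C|S_1|\le\xi n_0$.

Let $e$ be the number of edges between $S$ and $\Delta$. Every vertex of $\Delta\setminus\gamma_0$ has a shortest path to $S$ of length at most $3h$. This path stays in $\Delta$ until its last step, which uses one of the $e$ edges. Therefore $|\Delta|\le C(e+1)$.

Since $\Delta$ is connected,
$$\mathrm{exc}(S_1)\ \ge\ \mathrm{exc}(S)+e-1\ \ge\ |S_1|/C-2(t+1).$$
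On the other hand, sparsity gives $\mathrm{exc}(S_1)\le|S_1|/(3C)$. Together these imply $|S_1|\le3C(t+1)$. □

Say that a path in $H-S$ is *near* $\Delta$ if one of its vertices is within distance $h$ of $\Delta$ in $H-S$.

**Claim 15** *If $u$ is free, and $\gamma(u)$ is near $\Delta$ but does not meet it, then $c_u=1-\varepsilon$.*

PROOF: Take a shortest route in $H-S$ from $\Delta$ to $\gamma(u)$, and let $w$ be its first vertex outside $\Delta$. By the definition of $\Delta$, the vertex $w$ is not in $S^{(3h)}$. Every vertex of $\gamma(u)$ is within distance $h+R\le2h$ of $w$. So $\gamma(u)$ avoids $S^{(h)}$. □

### A distribution over canonical points

Let $Z$ be the set of vertices at distance less than $h$ from $\Delta$ in $H-S$. By Claim 14, Lemma 9 applies to $Z$ and $\gamma_0$, and gives a random set $X_1$.

Choose $\rho$ uniformly from $\{1,\dots,h\}$. Let $X_2$ be the set of vertices at distance exactly $\rho$ from $\Delta$ in $H-S$. The *barrier* is $X=X_1\cup X_2$. It avoids $\gamma_0$, and for every free $u$,
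$$\Pr[\gamma(u)\text{ meets }X]\le 2R/h\le\varepsilon/8. \tag{4}$$

Call a component of $H-S-X$ *captured* if it meets $\Delta$. Every captured component lies in $Z\setminus X_1$, and so is a tree.

Independently of $X$, choose the sheet $j^*$ and a uniform threshold $\tau\in(0,1]$. Extend $j^*$ to the component containing $\gamma_0$. For each captured component $Q$, also choose an independent uniform sheet $j_Q$.

We define a random point $\tilde z$. Previously fixed variables keep their values, and $u_0$ is fixed to $y_0(j^*)$. Every other free variable $u=(\phi,v,y)$ is treated as follows.

- If $\gamma(u)$ meets $X$, fix $u$ to a blank.
- If $\gamma(u)$ lies in a captured component $Q$, fix $u$ to
$$\begin{cases} y(j^*) & \text{if } f_u\ge\tau+8/L,\\ \bot & \text{if }\tau\le f_u<\tau+8/L,\\ y(j_Q) & \text{if } f_u<\tau.\end{cases}$$
- Otherwise leave $u$ free, with the value prescribed by Definition 10 for $S_1$.

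The use of $j^*$ is legitimate. If $f_u>0$, then $\gamma(u)$ meets $\gamma_0$, so $Q$ is the component containing $\gamma_0$.

**Claim 16** *The point $\tilde z$ is always $(t+1)$-canonical.*

PROOF: Condition 1 is Claim 14, and condition 4 holds by construction. The path of a previously free variable that meets $\Delta$ either meets $X$ or lies in a captured component. This gives condition 2.

For condition 3, a constraint containing a variable previously fixed to a letter is unchanged. So consider a constraint containing a variable $u$ newly fixed to a letter. Let $Q$ be the captured component containing $\gamma(u)$.

All previously fixed variables of this constraint are blank. The paths of its other variables meet $\gamma(u)$, so each of them meets $X$ or lies in $Q$. Thus all its variables are now fixed.

We next show that the variables that receive letters all use the same sheet of $Q$. If the constraint contains $u_0$, every other previously free variable $u'$ in it has $\kappa(u_0,u')=\kappa_0$. Hence $f_{u'}=1\ge\tau$, and $j_Q$ is not used.

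Suppose instead that it does not contain $u_0$. Any two of its flags differ in $m/L$ marks, so by (2) their values $f_{u'}$ differ by at most $8/L$. Hence $j^*$ and $j_Q$ are not both used.

The paths of the variables that receive letters pairwise intersect. Their union is therefore a subpath of the path defining the constraint, and this subpath lies in $Q$. The common sheet restricts to it, and then extends to the defining path. The assigned tuple is thus obtained from a tuple in (1) by blanking entries, and so it belongs to $P$. □

**Claim 17** $\mathbb E\tilde z\ge z'$ *in every coordinate.*

PROOF: For previously fixed variables there is equality. For a coordinate $i$ of $u_0$, we have $\mathbb E\tilde z_i=g_i\ge z'_i$. Let $i$ be a coordinate of another free variable $u$. There are three cases.

*Case 1: $\gamma(u)$ meets $\Delta$.* Condition on any barrier that avoids $\gamma(u)$. Then $\gamma(u)$ lies in a captured component, and by (2) and (3) the conditional expectation of $\tilde z_i$ is at least
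$$(1-f_u)x_i+(f_u-8/L)g_i\ \ge\ (1-8q/L)e_i\ \ge\ (1-\varepsilon/8)e_i .$$
By (4) and Claim 13,
$$\mathbb E\tilde z_i\ \ge\ (1-\varepsilon/8)^2e_i\ \ge\ (1+\varepsilon/8)(1-\varepsilon/2)e_i\ \ge\ z'_i .$$

*Case 2: $\gamma(u)$ is near $\Delta$ but does not meet it.* Here $\kappa(u_0,u)=0$, so Claims 13 and 15 give $z'_i=(1-\varepsilon)x_i$. Condition on any barrier that avoids $\gamma(u)$. If the path is captured, the conditional expectation is $x_i$. Otherwise $u$ stays free and its path meets $S_1^{(h)}$, so $\tilde z_i=(1-\varepsilon/2)x_i$. By (4),
$$\mathbb E\tilde z_i\ \ge\ (1-\varepsilon/8)(1-\varepsilon/2)x_i\ \ge\ z'_i .$$

*Case 3: $\gamma(u)$ is not near $\Delta$.* Then $u$ stays free. Its coefficient does not decrease, because $S\subseteq S_1$. Hence $\tilde z_i\ge c_ux_i=z'_i$. □

By Claim 16 and induction, every value of $\tilde z$ is in $LS_+^{r-t-1}(J)$. By Claims 13 and 17 and Fact 1, so is $z'$. Together with Claim 12, this shows that $Y$ is a protection matrix witnessing $z\in LS_+^{r-t}(J)$. This proves Lemma 11, and with it Theorem 2. □

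## A Proof of Lemma 5

Choose $D\ge2$ with $(2\sqrt{D-1}+1)/D\le\lambda$. Let the $d=q!\,D$ permutations be independent and uniform. We use two published facts, both for a fixed number of permutations and $n_0\to\infty$.

- The norm of a sum of $D$ independent uniform permutation matrices, restricted to vectors of mean zero, converges in probability to $2\sqrt{D-1}$. This is a case of the strong convergence theorem of Bordenave and Collins [BC19].
- In the multigraph generated by $d$ independent uniform permutations, the numbers of cycles of lengths $1,\dots,g$ converge jointly to independent Poisson variables with finite means [DJPP13].

So property 1 holds with probability $1-o(1)$, and property 2 holds with probability bounded away from zero.

For property 3, fix a set of $t$ vertices and put $e=\lceil(1+\eta)t\rceil$. There are at most $2^{dt}$ ways to choose $e$ of the edges that start in this set. For each choice, the probability that they all end in the set is at most $(t/n_0)^e$. The probability that some set of size $t$ violates property 3 is therefore at most
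$$\binom{n_0}{t}2^{dt}\Big(\frac t{n_0}\Big)^{(1+\eta)t}\ \le\ \Big(3\cdot2^d\Big(\frac t{n_0}\Big)^{\eta}\Big)^t .$$
Choose $\xi$ with $3\cdot2^d\xi^\eta\le1/2$. For $t\le\xi n_0$, the bound is at most $2^{-t}$, and for each fixed $t$ it tends to zero. Its sum over $t$ is thus $o(1)$.

For all large $n_0$, the three properties hold together with positive probability. □

## References

[AAT05] M. Alekhnovich, S. Arora, and I. Tourlakis. Towards strong nonapproximability results in the Lovász-Schrijver hierarchy. In *STOC*, 2005.

[ABLT06] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory of Computing*, 2, 2006.

[ABS15] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *Journal of the ACM*, 62, 2015.

[AHK96] R. Aharoni, R. Holzman, and M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 16, 1996.

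[BC19] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190, 2019.

[Cha02] M. Charikar. On semidefinite programming relaxations for graph coloring and vertex cover. In *SODA*, 2002.

[DJPP13] I. Dumitriu, T. Johnson, S. Pal, and E. Paquette. Functional limit theorems for random regular graphs. *Probability Theory and Related Fields*, 156, 2013.

[Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5, 2013.

[Exp26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[FR87] P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the AMS*, 300, 1987.

[GMPT10] K. Georgiou, A. Magen, T. Pitassi, and I. Tourlakis. Integrality gaps of $2-o(1)$ for vertex cover SDPs in the Lovász-Schrijver hierarchy. *SIAM Journal on Computing*, 39, 2010.

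[GW95] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42, 1995.

[Kal07] N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Quarterly Journal of Mathematics*, 58, 2007.

[KL26] P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[KM26] Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

[KMTV11] A. Kumar, R. Manokaran, M. Tulsiani, and N. Vishnoi. On LP-based approximability for strict CSPs. In *SODA*, 2011.

[LS91] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1, 1991.

[Ope26a] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

[Ope26b] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

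[STT06] G. Schoenebeck, L. Trevisan, and M. Tulsiani. A linear round lower bound for Lovász-Schrijver SDP relaxations of vertex cover. ECCC TR06-098, 2006.

[STT07] G. Schoenebeck, L. Trevisan, and M. Tulsiani. Tight integrality gaps for Lovász-Schrijver LP relaxations of vertex cover and max cut. In *STOC*, 2007. ECCC TR06-132.

[Tou05] I. Tourlakis. Towards optimal integrality gaps for hypergraph vertex cover in the Lovász-Schrijver hierarchy. In *APPROX-RANDOM*, 2005.

[Von13] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42, 2013.
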